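# Exact Optimality of Distributed Set-Membership Filtering under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Classical Distributed Set-Membership Filtering (DSMFing) fuses estimates by intersecting them once per sampling period. Conditions for bounded estimates are known, but they do not say how much this fusion rule loses. We determine when, under fast sampling, it loses nothing.

Consider a linear plant whose measured outputs have relative degree at least $m$ with respect to the disturbance. Assume exact set operations, a common bounded initial set, and a network with finite flooding time. Let the measurement noises be independent and come within $\delta$ of each of their bounds with probability of order $\delta^\beta$.

If $m\beta>1$, then with probability tending to one as the sampling period vanishes, every sensor holds exactly the smallest set that any distributed filter can guarantee. This holds throughout any fixed time window after an initial transient, and for all disturbances. At any given step of the window, with probability tending to one, all these sets equal the centralized posterior range.

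The threshold is sharp: for every $m$ and $\beta$, an example attains the order of our failure bound, and this bound does not vanish when $m\beta\le1$. For fully forced plants with independent disturbances whose means lie uniformly inside their range, we also prove a bound that is uniform in time, and a lower bound for all distributed filters.

**Index Terms**—Distributed set-membership filter, exact optimality, observation-information path, sampled-data system.

## I. Introduction

A Distributed Set-Membership Filter (DSMF) gives each sensor of a network a set that is guaranteed to contain the state. In the classical framework, as formalized by Li, Cong, Wang, Guay and Dong [1], a sensor predicts its set, cuts it with its own measurement, and intersects it with the sets of its neighbors. This can lose information even when every operation is exact, because the inclusion

$$(\mathcal S_1\cap\mathcal S_2)+\mathcal W\subseteq(\mathcal S_1+\mathcal W)\cap(\mathcal S_2+\mathcal W)\tag{1}$$

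may be strict. Estimates that travel along different routes are allowed to explain the same state by different disturbances.

Three lines of work bear on the size of this loss.

- **Design and boundedness.** Zonotopic DSMFs choose their gains to minimize a size criterion at each step [2], [3]. Building on the observation-information tower of [4], the paper [1] proves that classical DSMFing is asymptotically bounded under a condition weaker than collective detectability. Its Collective Observation-Information Tower (COIT) is obtained by applying (1) repeatedly, so it gives outer bounds only.

- **Comparison with a fusion center.** The optimal centralized estimate is the posterior range [5], and distributed frameworks outer bound it [1], [6]. For a static parameter, where the loss (1) is absent, distributed estimates can converge into the global feasible set [7]. Distributed Kalman filters can be stable with one exchange per sample [8], and consensus-based ones approach centralized performance as the number of exchanges grows [9].

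- **Random noise with tight bounds.** In set-membership identification, noise that comes close to its bounds makes the feasible set shrink to a point [10], [11]. For centralized state estimation, simulations with random measurements suggest that the complexity of the exact set need not keep growing [12].

To our knowledge, none of the existing results says when classical DSMFing of a disturbed plant over a multi-hop network returns the optimal set. We answer this question in the fast-sampling regime, for exact set operations and independent measurement noises with tight bounds. The contributions are as follows.

- We introduce the Observation-Information Path (OIP). Each belief is contained in the *exact* posterior range of the measurements along any one path through the network. Fusion is therefore lossless whenever one path collects all the measurements that matter.

- We prove that this happens on any fixed window after a transient, with probability tending to one, if $m\beta>1$ and the initial set is common and bounded (Theorem 1). No observability, controllability or convexity is needed. The disturbance and the switching of the graph may be adversarial. For every $m$ and $\beta$, an example attains the order of the failure bound (Theorem 3), so the threshold is exact (Corollary 1).

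- For fully forced plants with independent disturbances whose means are uniformly interior, we remove the threshold, the finite horizon and the common initial set (Theorem 2). On fixed undirected graphs of diameter at least three with unit sensor gains, no distributed filter improves the resulting failure probability by more than a constant factor.

Some ingredients have precedents. Proposition 2 is a vector version of the local polynomial argument for regression with errors at end-points [13], [14], where the same scale appears. The idea that a network only needs to pass on a few active constraints is central to constraints consensus [15]. The restart in the proof of Theorem 2 follows the method of renovating events [16].

Section II fixes notation and Section III states the problem. Section IV gives the optimality results, and Section V gives the example that shows sharpness. The proofs are in the appendices.

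## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $+$ between sets is the Minkowski sum. We write $a_+=\max\{a,0\}$. Continuous time is $t$, and sampling steps are $k$ and $s$. The centralized posterior range is $[\![\mathbf x_k|y_{0:k}]\!]$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the plant, on the ranges of the disturbance and initial state, and on $m,\kappa,\beta,a_0,a_1,\rho$ defined below. They never depend on the sampling period, the step, the number of sensors or the graphs.

## III. System Model and Problem Description

Consider the plant

$$\dot x=Fx+\Gamma w,\qquad x(0)\in\mathcal X_0\subseteq\mathbb R^n,\tag{2}$$

sampled with period $h\le1$. The disturbance takes a value $w_k$ in a bounded set $\mathcal W$ on each interval $[kh,(k+1)h)$. With $x_k=x(kh)$, this is the sampled-data model of [1]:

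$$x_{k+1}=Ax_k+Bw_k,\qquad A=e^{hF},\quad B=\int_0^he^{tF}\Gamma\,dt .$$

Sensor $l\in V=\{1,\dots,N\}$ measures

$$y_k^l=g_l^\top Hx_k+v_k^l,\qquad |v_k^l|\le1,\tag{3}$$

where $H\in\mathbb R^{r\times n}$ and

$$\|g_l\|\le1,\qquad \frac1N\sum_{l=1}^Ng_lg_l^\top\succeq\kappa I_r,\qquad\kappa>0.\tag{4}$$

Any finite family of scalar sensors that are not all zero can be written in this form. A sensor with $g_l=0$ is a relay.

Fix an integer $m\ge1$ such that

$$HF^j\Gamma=0\quad\text{for }0\le j\le m-2 .\tag{5}$$

The choice $m=1$ is always allowed. For a mechanical system with force disturbances and position sensors, one can take $m=2$.

**Assumption 1 (Tight Noise Bounds).** The noises $v_k^l$ are independent. There are $\beta>0$, $a_0>0$ and $a_1\ge1$ such that, for both signs $\sigma=\pm1$,

$$a_0\delta^\beta\le\mathbb P(1+\sigma v_k^l\le\delta)\le a_1\delta^\beta,\qquad0\le\delta\le1 .$$

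Uniform and truncated Gaussian noises have $\beta=1$, and triangular noise has $\beta=2$. The filters do not use this assumption. They know only the ranges, and must contain the state for every admissible noise sequence.

At step $k$, sensor $i$ hears a set $\mathcal M_k^i\subseteq V$ of sensors, which includes $i$. We refer to $y_s^l$ as the measurement $(l,s)$. For $s\le k$, it is *available* to $i$ at step $k$ if there are sensors $l=l_s,l_{s+1},\dots,l_{k+1}=i$ with

$$l_{s'}\in\mathcal M_{s'}^{\,l_{s'+1}},\qquad s\le s'\le k.\tag{6}$$

Let $\mathcal I_k^i$ be the set of these measurements.

**Assumption 2 (Flooding Time).** There is an integer $d\ge1$ such that every measurement $(l,s)$ is available to every sensor at step $s+d-1$.

For a fixed strongly connected graph with $N\ge2$, one can take $d$ to be the diameter. For a general fixed graph, our results apply inside each source component.

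A *trajectory* is a solution $x'$ of the differential equation in (2) under an admissible disturbance. It is *consistent* with $(l,s)$ if $|y_s^l-g_l^\top Hx_s'|\le1$. With the initial state and noises unrelated in the sense of [5], $[\![\mathbf x_k|y_{0:k}]\!]$ is the set of endpoints $x_k'$ of trajectories from $\mathcal X_0$ that are consistent with all measurements up to step $k$.

**Definition 1 (Optimal Belief).** The optimal belief $\mathcal B_i^\star(\mathbf x_k)$ is the set of endpoints $x_k'$ of trajectories from $\mathcal X_0$ that are consistent with $\mathcal I_k^i$.

Sensor $i$ cannot distinguish any of these trajectories from the true one, whatever messages are sent. Hence every guaranteed estimate on the same network contains $\mathcal B_i^\star(\mathbf x_k)$, which in turn contains $[\![\mathbf x_k|y_{0:k}]\!]$. Our problem is to determine when classical DSMFing attains these sets.

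## IV. Exact Optimality Condition for Distributed Set-Membership Filtering

### A. Classical Distributed Set-Membership Filtering

We study Algorithm 1 of [1], allowing the neighborhoods to vary with time.

**Algorithm 1 (Classical DSMFing of Sensor $i$).** Start from an initial belief $\mathcal B_i^-(\mathbf x_0)$. At each step $k$:

1. **Prediction** (if $k>0$): $\mathcal B_i^-(\mathbf x_k)=A\mathcal B_i(\mathbf x_{k-1})+B\mathcal W$.
2. **Update:** $\mathcal B_i^+(\mathbf x_k)=\{x\in\mathcal B_i^-(\mathbf x_k):|y_k^i-g_i^\top Hx|\le1\}$.
3. **Fusion:** $\mathcal B_i(\mathbf x_k)=\bigcap_{l\in\mathcal M_k^i}\mathcal B_l^+(\mathbf x_k)$.

The algorithm forwards no raw measurements and needs no knowledge of the network.

### B. Observation-Information Path

**Definition 2 (OIP).** An OIP to $(i,k)$ is a set of measurements $\{(l_s,s):0\le s\le k\}$, where $l_0,\dots,l_{k+1}=i$ satisfy (6).

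**Proposition 1 (Path-Based Bounds).** Algorithm 1 has the following properties.

(i) A trajectory that starts in every initial belief and is consistent with $\mathcal I_k^i$ ends in $\mathcal B_i(\mathbf x_k)$.

(ii) Fix an OIP to $(i,k)$. Every point of $\mathcal B_i(\mathbf x_k)$ is the endpoint of a trajectory that starts in $\mathcal B_{l_0}^-(\mathbf x_0)$ and is consistent with this OIP.

(iii) Under Assumption 2, a subset of $\mathcal I_k^i$ whose members are pairwise at least $d$ steps apart lies on one OIP to $(i,k)$.

*Proof:* See Appendix A. ∎

The COIT uses all the measurements that have spread through the network, but lets each have its own disturbance. An OIP uses one measurement per step and keeps a single disturbance for all of them. We next show how a few measurements can imply many others.

For a trajectory $x'$ and the true trajectory $x$, put

$$e=x'-x,\qquad\psi=He .$$

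By (5), $\psi^{(m-1)}=HF^{m-1}e$ is absolutely continuous. Consistency with $(l,s)$ reads

$$\sigma g_l^\top\psi(sh)\le1+\sigma v_s^l,\qquad\sigma=\pm1.\tag{7}$$

Call $1-|v_s^l|$ the *slack* of $(l,s)$. Consistency is automatic when $\|\psi(sh)\|$ is at most the slack.

The scales of the problem are

$$\chi=(Nh^{m\beta})^{1/(m\beta+1)},\qquad T=\lceil1/\chi\rceil,\qquad\eta=hT.\tag{8}$$

For $\chi\le1$ we have

$$1\le NT\eta^{m\beta}=(\chi T)^{m\beta+1}\le2^{m\beta+1}.\tag{9}$$

So in $T$ steps the whole network takes, on average, a number of order one of measurements with slack below $\eta^m$. By (9), small $\chi$ makes $T$ large and $\eta$ small, uniformly in $N$.

Let $\alpha=\sqrt\kappa/4$, and let $\mathcal U$ be a finite $\alpha$-net of the unit sphere of $\mathbb R^r$, consisting of unit vectors. A constant $\gamma\in(0,1/m]$ is fixed in Appendix B.

**Definition 3 (Clamping Interval).** An interval $[t_0,t_0+\lambda)$ is clamping if, for each $\nu\in\mathcal U$ and each $j\in\{0,\dots,m-1\}$, there are a measurement $(l,s)$ and a sign $\sigma$ with

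$$\frac{sh-t_0}{\lambda}\in\Big[\frac jm,\frac jm+\gamma\Big),\qquad\sigma g_l^\top\nu\ge2\alpha,\qquad1+\sigma v_s^l\le\lambda^m .$$

These measurements are the *witnesses* of the interval.

**Proposition 2 (Clamping-Based Bound).**

(i) Under Assumption 1, for each $\theta\in(0,1]$ there is $p_\theta\in(0,1)$ such that, for all small enough $\chi$, each interval of length $\theta\eta$ is clamping with probability at least $p_\theta$.

(ii) Let a trajectory be consistent with the witnesses of a clamping interval $[t_0,t_0+\lambda)$. Suppose that $\|\psi^{(m)}\|\le M$ almost everywhere on an interval $\mathcal J\supseteq[t_0,t_0+\lambda)$. Then

$$\|\psi^{(j)}(t_0)\|\le C_1(1+M)\lambda^{m-j},\qquad0\le j<m,\tag{10}$$

$$\|\psi(t)\|\le C_1(1+M)(\lambda+|t-t_0|)^m,\qquad t\in\mathcal J,\tag{11}$$

where $C_1\ge1$ depends only on $m$ and $\kappa$.

*Proof:* See Appendix B. ∎

### C. Exact Optimality of Classical DSMFing

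Proposition 2 suggests that the measurements that matter arrive at a rate of order $\chi$ per step. Two of them then fall within $d$ steps of each other at a rate of order $d\chi^2$. Until this happens, one OIP collects them all. The main theorem makes this precise.

**Theorem 1 (Exact Optimality of DSMF).** Let (2)–(5) and Assumptions 1 and 2 hold. Let every sensor start from the same bounded set $\mathcal X_0$, and let $\tau\ge1$. There is an event, determined by the measurement noises alone, whose probability is at least

$$1-C\,\frac{d\tau\chi^2}{h}=1-C\,d\,\tau\,N^{\frac2{m\beta+1}}\,h^{\frac{m\beta-1}{m\beta+1}}.\tag{12}$$

On this event the following hold for every initial state, every disturbance sequence, every graph sequence with flooding time $d$, and every $k$ with $1\le kh\le\tau$.

(i) $\mathcal B_i(\mathbf x_k)=\mathcal B_i^\star(\mathbf x_k)$ for all $i\in V$.

(ii) The network holds at most two distinct beliefs. If it holds two, one of them is $[\![\mathbf x_k|y_{0:k}]\!]$.

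Moreover, for each single such $k$, there is a subevent that obeys the same bound (12) and on which

$$\mathcal B_1(\mathbf x_k)=\dots=\mathcal B_N(\mathbf x_k)=[\![\mathbf x_k|y_{0:k}]\!].\tag{13}$$

The constant $C$ may depend on $\tau$. It does not if $(F,H)$ is detectable.

*Proof:* See Appendix C. ∎

**Remark 1.** For a mechanical system with position sensors and uniform noise, the failure probability is at most $Cd\tau N^{2/3}h^{1/3}$. Under collective detectability, the conclusion therefore extends to horizons of length $o(h^{-1/3})$ on a fixed network. The time unit is arbitrary, so the transient $[0,1]$ can be any fixed positive time.

**Remark 2.** The proof uses linearity only to bound $\psi^{(m)}$. Consider a nonlinear plant with exact prediction, and replace $Hx$ by a nonlinear output map. Suppose that along every trajectory on $[0,\tau]$ the $(m-1)$th derivative of this output is Lipschitz, with a constant independent of the trajectory and of $h$. Then Theorem 1 holds with the same proof, and $C$ depends on that constant.

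Section V shows that the growth with $\tau$ in (12) cannot be avoided in general. It disappears for the *fully forced* plants

$$q^{(m)}=\sum_{j=0}^{m-1}F_jq^{(j)}+w,\qquad x=\mathrm{col}(q,\dots,q^{(m-1)}),\qquad Hx=q\in\mathbb R^r.\tag{14}$$

The matrices $F_j$ are arbitrary, so the plant may be unstable. The class includes the standard constant-velocity and constant-acceleration tracking models.

**Theorem 2 (Time-Uniform Exactness).** Consider (14) with sensors (3)–(4), under Assumptions 1 and 2. Let the $w_k$ be independent of each other and of the measurement noises. Suppose that, for some $\rho>0$, the ball of radius $\rho$ around $\mathbb Ew_k$ lies in $\mathcal W$ for every $k$. Then the following hold for every $k$ with $kh\ge1$.

(i) Let the initial beliefs be arbitrary sets containing $x_0$, possibly different and unbounded. Then (13) holds with probability at least $1-Cd\chi$.

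(ii) If the graph sequence is deterministic and $d\chi\le c$, then

$$\mathbb P\big(\mathcal B_i^\star(\mathbf x_k)\ne[\![\mathbf x_k|y_{0:k}]\!]\big)\ge c\,\Delta_k^i\,\chi,\qquad\Delta_k^i=\frac1N\sum_{\substack{(l,s)\notin\mathcal I_k^i\\ s\le k}}\|g_l\|^\beta .\tag{15}$$

*Proof:* See Appendix D. ∎

**Remark 3.** The lower bound (15) applies to every distributed filter. Take a fixed undirected graph of diameter $d\ge3$, with all $\|g_l\|=1$. Then $\Delta_k^i$ is the average over $l$ of $(\mathrm{dist}(l,i)-1)_+$. By the triangle inequality, one end of a diameter has $\Delta_k^i\ge(d-2)/2\ge d/6$. So when $d\chi\le c$, Algorithm 1 fails to achieve (13) with probability of order exactly $d\chi$, and no filter has a smaller order.

## V. Analytical Example

For a given $m$, consider two chains of integrators and one stable unmeasured state:

$$q_a^{(m)}=w_a,\qquad\dot\xi=-\xi+\tilde w_1+\tilde w_2,\qquad w_a^2+\tilde w_a^2\le1,\qquad a=1,2.\tag{16}$$

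Let $Hx=(q_1,q_2)$ and $\mathcal X_0=\{0\}$. This plant is detectable and satisfies (5).

The network is an undirected ring of $4m+6$ sensors, all initialized with $\mathcal X_0$. Two antipodal sensors measure $q_1$ and $q_2$, respectively, and the others are relays. The measurement noises are identically distributed and satisfy Assumption 1. The true disturbance has $\tilde w_1=\tilde w_2=0$ and $w_1=w_2=\pm\frac12$, with the sign changing every $T$ steps.

**Theorem 3 (Loss Caused by Intersection Fusion).** In this example, for every $m\ge1$ and $\beta>0$, all small enough $h$, and all $k$ with $kh\ge1$,

$$\mathbb P\Big(\mathcal B_i(\mathbf x_k)\ne\mathcal B_i^\star(\mathbf x_k)=[\![\mathbf x_k|y_{0:k}]\!]\ \text{ for all }i\Big)\ge c\min\{1,k\chi^2\}.\tag{17}$$

*Proof:* See Appendix E. ∎

On the event in (17), every sensor has enough information available to compute the centralized range, and none obtains it. For $k=\lfloor\tau/h\rfloor$ and $\tau\ge2$, the order of (17) matches the failure bound in (12).

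**Corollary 1 (Sharp Threshold).** Fix $m$ and $\beta$. The following are equivalent.

(a) For every fixed plant, network, noise law and $\tau$ covered by Theorem 1, the probability that Algorithm 1 returns the optimal beliefs at all steps with $1\le kh\le\tau$ tends to one as $h\to0$, uniformly in the disturbance sequence.

(b) $m\beta>1$.

*Proof:* If $m\beta>1$, apply (12). If $m\beta\le1$, apply (17) with $k=\lfloor2/h\rfloor$ and a noise density proportional to $(1-|v|)^{\beta-1}$. Then $k\chi^2$ stays bounded away from zero. ∎

## VI. Conclusion

Under fast sampling and independent measurement noises with tight bounds, one intersection per sample can reproduce the optimal set exactly. On fixed windows, this happens with probability tending to one for all plants of relative degree at least $m$ if and only if $m\beta>1$. For the fully forced plants of Theorem 2, the probability of agreement with the centralized range is controlled uniformly in time.

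As in [1], the set operations are exact. We have not analyzed order reduction, and the constants obtained here can be large.

## Appendix A: Proof of Proposition 1

(i) We use induction on $k$. Let $l\in\mathcal M_k^i$. Then $(l,k)\in\mathcal I_k^i$, and $\mathcal I_{k-1}^l\subseteq\mathcal I_k^i$ if $k>0$. Hence $x_k'\in\mathcal B_l^-(\mathbf x_k)$, by assumption if $k=0$ and by induction otherwise. It follows that $x_k'\in\mathcal B_l^+(\mathbf x_k)$. Intersecting over $l$ gives the claim.

(ii) Let $x_s'\in\mathcal B_{l_{s+1}}(\mathbf x_s)$. By (6) and the fusion step, $x_s'\in\mathcal B_{l_s}^+(\mathbf x_s)$. So $x_s'$ is consistent with $(l_s,s)$ and lies in $\mathcal B_{l_s}^-(\mathbf x_s)$. If $s>0$, then $x_s'=Ax_{s-1}'+Bw_{s-1}'$ for some $x_{s-1}'\in\mathcal B_{l_s}(\mathbf x_{s-1})$ and $w'_{s-1}\in\mathcal W$. Apply this for $s=k,\dots,0$.

(iii) Wait at the sensor of the earliest measurement until its step. Between consecutive measurements, move to the next sensor in $d$ steps and wait there. From the last measurement, follow the chain (6) that makes it available to $i$. ∎

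## Appendix B: Proof of Proposition 2

For an $\mathbb R^r$-valued polynomial $P$ of degree less than $m$, put $\|P\|_*=\max_{0\le j<m}\|P(j/m)\|$. By Lagrange interpolation, there is $\Lambda=\Lambda(m)\ge1$ such that

$$\sup_{[0,1]}\|P'\|\le\Lambda\|P\|_*,\qquad\|P^{(j)}(0)\|\le\Lambda\|P\|_*,\qquad\|P(\zeta)\|\le\Lambda\|P\|_*(1+|\zeta|)^m .$$

Set $\gamma=\min\{1/m,\alpha/(2\Lambda)\}$.

(i) Let $\nu$ be a unit vector. By (4), the numbers $(g_l^\top\nu)^2\in[0,1]$ have mean at least $\kappa$. So at least $\kappa N/2$ of them are at least $\kappa/2$, and these sensors satisfy $|g_l^\top\nu|\ge2\alpha$.

Split each of the $m$ subintervals in Definition 3 into $|\mathcal U|$ equal pieces, one for each $\nu$. For small $\chi$, a piece contains at least $\gamma\theta T/(2|\mathcal U|)$ steps. At each of these steps, each of the above sensors supplies a witness with probability at least

$$a_0(\theta\eta)^{m\beta}\ge\frac{a_0\theta^{m\beta}}{NT}.$$

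All these trials are independent. We can therefore take

$$p_\theta=\Big(1-\exp\Big(-\frac{a_0\kappa\gamma\theta^{m\beta+1}}{4|\mathcal U|}\Big)\Big)^{m|\mathcal U|}.$$

(ii) Let $P$ be the Taylor polynomial of degree $m-1$ of $\zeta\mapsto\psi(t_0+\lambda\zeta)$ at zero. Whenever $t_0+\lambda\zeta\in\mathcal J$,

$$\|\psi(t_0+\lambda\zeta)-P(\zeta)\|\le M\lambda^m|\zeta|^m .$$

If $P\ne0$, choose $j$ with $\|P(j/m)\|=\|P\|_*$, and choose $\nu\in\mathcal U$ within $\alpha$ of $P(j/m)/\|P\|_*$. The witness for $(\nu,j)$ satisfies $\sigma g_l^\top P(j/m)\ge\alpha\|P\|_*$. By (7),

$$\lambda^m\ge\sigma g_l^\top\psi(sh)\ge(\alpha-\gamma\Lambda)\|P\|_*-M\lambda^m .$$

Hence $\|P\|_*\le2(1+M)\lambda^m/\alpha$, which also holds if $P=0$. Both (10) and (11) follow with $C_1=1+2\Lambda/\alpha$. ∎

## Appendix C: Proof of Theorem 1

Since $\chi\ge h$, the failure bound in (12) is at least $Cd\chi$. We may therefore assume that $\chi$ is small and $d\le T$, as the claim is otherwise trivial for large $C$.

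By Assumption 1 and (9), for every measurement and every $L>0$,

$$\mathbb P(\text{slack}\le L\eta^m)\le\frac{CL^\beta}{NT}.\tag{18}$$

Also, for each constant $c>0$,

$$e^{-c/\eta}\le C\eta^{2m\beta}\le C/T^2.\tag{19}$$

We need two lemmas.

**Lemma 1.** There is $M$, independent of $h$, with the following property. Let a trajectory start in $\mathcal X_0$, and let $t_1\le\tau$. If $t_1\le1$, or if $\|\psi\|\le1$ on $[0,t_1]$, then $\|\psi^{(m)}\|\le M$ almost everywhere on $[0,t_1]$. If $(F,H)$ is detectable, then $M$ is independent of $\tau$.

*Proof:* We have $\dot e=Fe+\Gamma\omega$, where $\|\omega\|$ and $\|e(0)\|$ are bounded by the diameters of $\mathcal W$ and $\mathcal X_0$. By (5),

$$\psi^{(m)}=HF^me+HF^{m-1}\Gamma\omega,$$

so it suffices to bound $e$. Grönwall's inequality does this on $[0,1]$ and on $[0,\tau]$.

In the detectable case, choose $Y$ such that $F-YH$ is Hurwitz. Then $\dot e=(F-YH)e+Y\psi+\Gamma\omega$ bounds $e$ independently of $\tau$ as long as $\|\psi\|\le1$. ∎

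Call $[b\eta,(b+1)\eta)$ *block* $b$, for $b=0,1,\dots$. The blocks are clamping independently of each other, each with probability at least $p=p_1$. For each $b$, list all the blocks in the order

$$b-2,\ b-3,\ \dots,\ 0,\ b-1,\ b,\ b+1,\ \dots,$$

where for $b\le1$ the list is $0,1,2,\dots$.

The first clamping block in this list is the *anchor* of $b$. It exists almost surely. Let $j(b)\ge1$ be its position in the list. The anchor is either at most $b-2$ or equal to $j(b)-1$. In both cases it differs from $b$ by at most $j(b)+1$.

Put $K=4^mC_1(1+M)$, and let $t$ lie in block $b$. Since $j+3\le4j$, (11) gives

$$\|\psi(t)\|\le K\,(j(b)\eta)^m.\tag{20}$$

This is valid if the trajectory is consistent with the witnesses of the anchor, and $\|\psi^{(m)}\|\le M$ on an interval containing both $t$ and the anchor.

Call a measurement in block $b$ *critical* if its slack is at most $K(j(b)\eta)^m$. All witnesses of blocks are critical. Criticality depends only on the measurement noises.

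**Lemma 2.** A given measurement is critical with probability at most $C/(NT)$. Two given distinct measurements are both critical with probability at most $C/(NT)^2$.

*Proof:* Let the two measurements lie in blocks $b$ and $b'$. Suppose that both are critical and that $\max\{j(b),j(b')\}=j$. Then both slacks are at most $K(j\eta)^m$, and the first $j-1$ blocks of one of the two lists are not clamping.

At least $(j-3)_+$ of those blocks differ from $b$ and $b'$, and so are independent of the two slacks. By (18), the probability is at most

$$\sum_{j\ge1}2(1-p)^{(j-3)_+}\Big(\frac{Cj^{m\beta}}{NT}\Big)^2\le\frac C{(NT)^2}.$$

The same argument with one slack factor proves the first claim. ∎

We now prove Theorem 1 in three steps.

*Step 1: The event.* Put $J=\lfloor(2K)^{-1/m}/\eta\rfloor$, so that $K(J\eta)^m\le\frac12$ and $J\eta\le\frac14$. Define two events:

- $E_1$: $j(b)\le J$ for every block $b$ that meets $[0,\tau]$.
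- $E_2$: any two distinct critical measurements taken in $[0,\tau]$ are at least $d$ steps apart.

By (19),

$$\mathbb P(E_1^c)\le(\tau/\eta+1)(1-p)^J\le\frac{C\tau}{\eta T}=\frac{C\tau}{hT^2}.$$

There are at most $(\tau/h+1)N^2d$ pairs of measurements in $[0,\tau]$ that are fewer than $d$ steps apart. Lemma 2 gives $\mathbb P(E_2^c)\le Cd\tau/(hT^2)$. Hence $E_1\cap E_2$ obeys (12).

*Step 2: One path suffices.* Work on $E_1\cap E_2$, and fix $i$ and $k$ with $1\le kh\le\tau$. By Proposition 1(iii), one OIP to $(i,k)$ contains all the critical members of $\mathcal I_k^i$.

Let $t\le kh$. The anchor of the block of $t$ ends no later than $\max\{t-\eta,\frac14\}\le kh-\eta$. Since $d\le T$, its witnesses belong to $\mathcal I_k^i$. They are critical, so they lie on the OIP.

Take any trajectory from $\mathcal X_0$ that is consistent with this OIP. Suppose that $1\le t_1\le kh$ and $\|\psi^{(m)}\|\le M$ on $[0,t_1]$. Then (20) applies at every $t\le t_1$, and gives $\|\psi\|\le\frac12$ on $[0,t_1]$.

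By Lemma 1, this argument applies with $t_1=1$. If $\|\psi\|$ first reached $1$ at some $t_1\in(1,kh]$, Lemma 1 would make it apply at that $t_1$ too, which is a contradiction. Therefore $\|\psi\|<1$ on $[0,kh]$, and (20) holds on the whole of this interval.

It follows that the trajectory is consistent with every noncritical measurement up to step $k$, whether available or not.

*Step 3: Equality of the sets.* For a set $\mathcal I$ of measurements, let $\mathcal R(\mathcal I)$ be the set of endpoints at step $k$ of trajectories from $\mathcal X_0$ that are consistent with $\mathcal I$. Let $\mathcal N$ be the set of noncritical measurements up to step $k$. Proposition 1 and Step 2 give

$$\mathcal B_i(\mathbf x_k)\subseteq\mathcal R(\text{OIP})\subseteq\mathcal R(\mathcal I_k^i\cup\mathcal N)\subseteq\mathcal R(\mathcal I_k^i)\subseteq\mathcal B_i(\mathbf x_k).$$

All these sets are equal, which proves (i).

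A measurement missing from $\mathcal I_k^i\cup\mathcal N$ is critical and was taken in the last $d-1$ steps. On $E_2$ there is at most one such measurement in the whole network. So each belief is the centralized range, computed with or without that measurement. This proves (ii).

By Lemma 2, such a measurement exists with probability at most $Cd/T\le Cd\tau\chi^2/h$. If there is none, (13) holds. ∎

## Appendix D: Proof of Theorem 2

We may again assume that $\chi$ is small. For (14), define the scaled deviation

$$z=\mathrm{col}(z_0,\dots,z_{m-1}),\qquad z_j=\psi^{(j)}/\eta^{m-j}.$$

In the scaled time $\zeta=t/\eta$, it satisfies

$$\frac{dz}{d\zeta}=(S+S_\eta)z+D\omega,\qquad\|S_\eta\|\le C\eta.\tag{21}$$

Here $(S,D)$ is the controllable pair of a chain of $m$ integrators in $\mathbb R^r$, and $\omega=w'-w$ is bounded.

**Lemma 3.** There are constants $0<r_0\le R$ such that the following hold for each step $s_0$ and for trajectories that agree with the true one up to $s_0$.

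(a) Every such trajectory has $\|z\|\le R$ during the next $T$ steps.

(b) On an event of probability at least $\frac12$, determined by $w_{s_0},\dots,w_{s_0+T-1}$, these trajectories attain every $z$ with $\|z\|\le r_0$ at step $s_0+T$.

*Proof:* Part (a) follows from (21). For (b), shift $s_0$ to zero. Use the admissible disturbances $w_s'=\mathbb Ew_s+\delta_s$ with $\|\delta_s\|\le\rho$. The final value of $z$ is $\sum_{s<T}\Phi_s\delta_s-\Xi$, where

$$\Phi_s=\int_{s/T}^{(s+1)/T}e^{(S+S_\eta)(1-\zeta)}D\,d\zeta,\qquad\Xi=\sum_{s<T}\Phi_s(w_s-\mathbb Ew_s).$$

The sums $\sum_s\Phi_s\delta_s$ form a compact convex set with support function $\nu\mapsto\rho\sum_s\|\Phi_s^\top\nu\|$. As $\chi\to0$, this converges uniformly on unit vectors to

$$\rho\int_0^1\|D^\top e^{S^\top(1-\zeta)}\nu\|\,d\zeta .$$

By controllability, the limit is at least some constant $3r_0>0$. So for small $\chi$ the set contains the ball of radius $2r_0$.

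Finally, $\mathbb E\|\Xi\|^2\le C/T$ by independence. Hence $\|\Xi\|\le r_0$ with probability at least $\frac12$. ∎

*Proof of (i).* We first fix a length $\theta\eta$ for the clamping intervals.

Let a trajectory be consistent with the witnesses of a clamping interval $[t_0,t_0+\theta\eta)$. By Grönwall's inequality, $\|\psi^{(m)}\|\le C(1+\|e(t_0)\|)$ for one unit of time after $t_0$. Since $e=\mathrm{col}(\psi,\dots,\psi^{(m-1)})$, (10) gives

$$\|e(t_0)\|\le C\eta\,(1+\|e(t_0)\|).$$

For small $\eta$ this forces $\|e(t_0)\|\le1$. So $\|\psi^{(m)}\|\le M$ on that unit of time, where the constant $M$ depends neither on $\theta$ nor on the initial state. Applying (10) again gives $\|z\|\le C\theta$ at $t_0$. Fix $\theta$ so that this is at most $r_0$.

For $1\le j\le J'=\lfloor1/(2\eta)\rfloor$, put $k_j=k-(2j-1)T$. Let *cell* $j$ consist of the steps $k_j-T,\dots,k_j+T-1$. Call it *good* if:

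1. the event of Lemma 3(b) holds for $s_0=k_j-T$;
2. all slacks at steps $k_j-T,\dots,k_j-1$ exceed $R\eta^m$;
3. the interval $[k_jh,k_jh+\theta\eta)$ is clamping.

These three conditions are independent. By (18), the second has probability at least $(1-C/(NT))^{NT}\ge c$. So the cells are good independently of each other, each with probability at least a constant $p'>0$.

Let $j$ be the smallest index of a good cell. By (11), a trajectory consistent with its witnesses satisfies $\|\psi\|\le K'(j\eta)^m$ on $[k_jh,kh]$, for a constant $K'\ge1$. Call a measurement at a step in $[k_j,k]$ *$j$-critical* if its slack is at most $K'(j\eta)^m$. The witnesses are $j$-critical.

Let $\mathcal R_0$ be the centralized range at step $k$ computed from the initial set $\{x_0\}$. We claim that every trajectory consistent with the $j$-critical measurements ends in $\mathcal R_0$.

Such a trajectory is consistent with all measurements at steps $k_j,\dots,k$, and has $\|z\|\le r_0$ at step $k_j$. By condition 1, we can replace its part before $k_j$ by one that follows the true trajectory up to step $k_j-T$. By condition 2 and Lemma 3(a), the new part is consistent with all measurements before $k_j$. This proves the claim. In particular, $[\![\mathbf x_k|y_{0:k}]\!]=\mathcal R_0$.

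Suppose now that the $j$-critical measurements are pairwise at least $d$ steps apart, and that none lies in the last $d-1$ steps. Parts (ii) and (iii) of Proposition 1 give $\mathcal B_i(\mathbf x_k)\subseteq\mathcal R_0$ for all $i$, and part (i) gives the reverse inclusion. So (13) holds.

It remains to bound the probability of failure. One or two given measurements involve at most two of the $j-1$ cells of smaller index. As in Lemma 2, the failure probability is at most

$$(1-p')^{J'}+\sum_{j\ge1}(1-p')^{(j-3)_+}\Big[2jTN^2d\Big(\frac{Cj^{m\beta}}{NT}\Big)^2+Nd\,\frac{Cj^{m\beta}}{NT}\Big].$$

By (19), this is at most $Cd/T\le Cd\chi$.

*Proof of (ii).* For each unavailable measurement $(l,s)$ with $s\le k$ and $g_l\ne0$, let $E_{l,s}$ be the event that:

- the event of Lemma 3(b) holds for $s_0=k-T$;
- $1+v_s^l\le r_0\|g_l\|\eta^m/4$;
- all other slacks at steps $k-T,\dots,k$ exceed $R\eta^m$.

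These events are disjoint. By Assumption 1, (9) and (18),

$$\mathbb P(E_{l,s})\ge\frac{c\|g_l\|^\beta}{NT}.$$

On $E_{l,s}$, consider the state at step $k$ whose scaled deviation is $\mathrm{col}(r_0g_l/\|g_l\|,0,\dots,0)$. By Lemma 3, it is reached from $x_0$ by a trajectory consistent with every measurement except possibly $(l,s)$. So it lies in $\mathcal B_i^\star(\mathbf x_k)$.

Now take any trajectory with this endpoint. By (21), its $z_0$ changes by at most $Cd/T$ between steps $s$ and $k$. If $d\chi$ is small enough, then

$$g_l^\top\psi(sh)\ge r_0\|g_l\|\eta^m/2>1+v_s^l,$$

which violates (7). The state is therefore outside the centralized range. Summing over $(l,s)$ gives (15). ∎

## Appendix E: Proof of Theorem 3

*Step 1: The largest consistent value of $\xi$.* For $a=1,2$, consider the input sequences $u\in[-1,1]^k$ of chain $a$ that are consistent with the measurements of $q_a$ up to step $k$. They form a compact convex set that contains the true input. On this set, let $u^a$ maximize the strictly concave function

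$$\Psi(u)=\sum_{s=0}^{k-1}e^{hs}\sqrt{1-u_s^2}.$$

The value $\xi(kh)$ is a positive multiple of $\sum_se^{hs}(\tilde w_{1,s}+\tilde w_{2,s})$. So the trajectory $\bar x$ with $w_{a,s}=u^a_s$ and $\tilde w_{a,s}=\sqrt{1-(u^a_s)^2}$ maximizes $\xi$ over the centralized range.

We have $|u_s^a|<1$ for all $s$. Otherwise, moving a fraction $\varepsilon$ toward the true input would gain order $\sqrt\varepsilon$ in $\Psi$ and lose only $O(\varepsilon)$.

For $0\le s\le k-m-1$, the *bump* of size $\varepsilon$ at $s$ adds $\varepsilon(-1)^j\binom mj$ to $u_{s+j}$, for $j=0,\dots,m$. The transition matrix $A_c$ of a chain satisfies $(A_c-I)^m=0$. Hence the bump changes the state of the chain only at steps $s+1,\dots,s+m$.

Let $Z_a$ be the set of $s$ for which the derivative of $\Psi$ at $u^a$ along this bump is nonzero. The random sets $Z_1$ and $Z_2$ are independent and identically distributed.

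*Step 2: A common element causes a loss.* Let $s\in Z_1\cap Z_2$. By continuity, we can choose small bumps at $s$ for the two chains that increase $\Psi$ by the same positive amount.

Let $x^{(a)}$ be obtained from $\bar x$ by bumping chain $a$ only, and adjusting $\tilde w_a$ so that $\tilde w_a=\sqrt{1-w_a^2}$. The trajectories $x^{(1)}$ and $x^{(2)}$ coincide from step $s+m+1$ on. Their final value of $\xi$ exceeds that of $\bar x$. The trajectory $x^{(a)}$ can violate only the measurements of $q_a$ at steps $s+1,\dots,s+m$.

At step $s+m+1$, those measurements are available only within distance $m+1$ of their sensor. The two measuring sensors are at distance $2m+3$. So for every $i$, at least one of $x^{(1)}$ and $x^{(2)}$ is consistent with $\mathcal I_{s+m+1}^i$.

By Proposition 1(i), their common state at that step belongs to every belief. Their common continuation is consistent with all later measurements, so it stays in every belief. Therefore no belief at step $k$ equals the centralized range.

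*Step 3: First moment.* In this example $\|\psi^{(m)}\|\le M=3$ for every trajectory. Fix $\theta=1/(32C_1)$.

Consider $2m+1$ consecutive blocks inside $[0,kh]$. With probability at least $p_\theta^{2m+1}$, each of them begins with a clamping interval of length $\theta\eta$. In that case, (10) applied to $\bar x$ gives $\|\psi^{(m-1)}\|\le\eta/8$ at the start of each of these blocks.

We claim that $Z_a$ then meets the first $2m$ blocks. Suppose that it does not. Then the sequence

$$\frac{\partial\Psi}{\partial u_s}(u^a)=-\frac{e^{hs}u_s^a}{\sqrt{1-(u_s^a)^2}}$$

has vanishing $m$th differences on those blocks. It is therefore a polynomial in $s$ of degree less than $m$ there.

This polynomial is zero or has at most $m-1$ roots. So on one of the $m$ disjoint pairs of adjacent blocks, $u^a$ is everywhere nonnegative or everywhere nonpositive. In one block of that pair the true input has the opposite sign. Throughout that block, $\psi_a^{(m)}$ has constant sign and magnitude at least $\frac12$. Hence $\psi_a^{(m-1)}$ changes by at least $\eta/2$ across it, which contradicts the bound $\eta/8$ at both ends.

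The interval $[0,kh]$ contains at least $ck/T$ disjoint groups of $2m+1$ blocks. Thus $\mathbb E|Z_1|\ge ck/T$. By the Cauchy–Schwarz inequality,

$$\mathbb E|Z_1\cap Z_2|=\sum_s\mathbb P(s\in Z_1)^2\ge ck/T^2.\tag{22}$$

*Step 4: Second moment.* Define anchors, criticality and $J$ as in Appendix C, with $M=3$. Let $E_0$ be the event that one of the first $J$ blocks is clamping. By (19), $\mathbb P(E_0^c)\le C/T^2$.

On $E_0$, the anchor of every block that meets $[0,kh]$ ends by time $kh-\eta$. So (20) holds for $\bar x$ on $[0,kh]$.

If $s\in Z_a$, then $\bar x$ satisfies (7) with equality for some measurement of $q_a$ at steps $s+1,\dots,s+m$. Otherwise a small bump would be feasible and would increase $\Psi$. The slack of that measurement is at most $\|\psi\|$, so on $E_0$ it is critical. Lemma 2 now gives

$$\mathbb P(s\in Z_a)\le C/T,\qquad\mathbb P(s,s'\in Z_a)\le C/T^2\quad\text{for }|s-s'|\ge m .$$

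Therefore

$$\mathbb E|Z_1\cap Z_2|^2=\sum_{s,s'}\mathbb P(s,s'\in Z_1)^2\le C\Big(\frac k{T^2}+\frac{k^2}{T^4}\Big).$$

Together with (22), the second moment inequality yields

$$\mathbb P(Z_1\cap Z_2\ne\emptyset)\ge c\min\{1,k\chi^2\}.\tag{23}$$

*Step 5: The optimal beliefs are centralized.* On $E_0$, and for $h$ small enough that $d\le T$, the witnesses of all the above anchors are available to every sensor at step $k$. By (20), a trajectory consistent with $\mathcal I_k^i$ is then consistent with all noncritical measurements up to step $k$.

So all optimal beliefs equal the centralized range, unless $E_0$ fails or a critical measurement occurs in the last $d-1$ steps. By Lemma 2, this exception has probability at most $C\chi$, since $d=2m+3$ is fixed.

As $h\to0$, we have $\chi\to0$ and $k\chi\ge\chi/h\to\infty$. The exception is thus negligible compared with (23). Combining this with Step 2 proves (17). ∎
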